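# Known Zero Correlations Can Require Exponentially Many Bounds in Overlapping Covariance Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlapping covariance intersection (OCI) encodes the available noise information by $M$ matrix bounds and obtains a family-optimal fusion from a semidefinite program (SDP). We determine how far this approach extends when some pairs among $N$ estimates are known to be uncorrelated. The encoding may use any number of latent variables but, like the existing encodings of standard and split covariance intersection, it must not depend on the observation matrix. Our benchmark is a polynomial-size SDP over the Lovász theta body of the correlation graph. Matching it takes at least one bound per maximal stable set, and exactly that many on perfect graphs. In an example with six estimates, no finite number suffices. For mutually uncorrelated clusters of fixed size, we find the exact exponential growth rate of $M$ at every prescribed loss. For $N<M\le 2^N$, the worst-case loss over all graphs lies between $\frac16\sqrt{N/\ln M}$ and $6\sqrt{N\ln N/\ln M}$. A loss of order $\sqrt N/(\ln M)^{3/2}$ remains even for a scalar state and the globally optimal OCI solution.

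## I. Introduction

Agents in a large network rarely know the joint covariance of the errors that they fuse. They often do know that certain errors are uncorrelated. Sensors on one vehicle may share disturbances in an unknown way, while vehicles that have never exchanged data share none. A fusion rule should guard against the first kind of correlation and profit from the absence of the second.

Covariance intersection (CI) [1] handles completely unknown correlations. It is optimal for two estimates, but not always for more [2]. Split covariance intersection (SCI) exploits a known error component [3], and partitioned CI exploits known blocks of the covariance [4]. General partial knowledge leads to a robust optimization problem [5]. Pedroso, Heemels, and Batista [6] recently showed that CI and SCI are both instances of OCI with one bound per estimate, and they remark that other CI-like problems can be cast in the same framework.

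This paper asks how many bounds such a casting needs. The question is analogous to the extension complexity of polytopes [7]. An OCI model may constrain a latent covariance of any dimension, so counting the constraints of the obvious model proves nothing. We are not aware of earlier lower bounds on the size of OCI models.

The closest mathematical result is the theorem of Kwapień and Schütt [8] that $\ell_2^k(\ell_1^k)$ embeds poorly in $L_1$; see also Naor and Schechtman [9]. We borrow their test of choosing one random coordinate from each block. In dual form, their theorem concerns linear images of cubes. OCI also allows images of *sections* of cubes, which can approximate every symmetric convex body, so a different argument that tracks $M$ is needed.

### A. Contributions

For OCI models chosen independently of the observation matrix, we prove the following.

- A lossless casting needs one bound per maximal stable set of the correlation graph. This number suffices for perfect graphs, whereas some graphs have no lossless casting (Theorem 1).
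- We find the exact exponential tradeoff between size and loss for uncorrelated clusters of fixed size (Theorem 2). For $N<M\le2^N$, we determine the worst-case loss over all graphs up to a factor $O(\sqrt{\ln N})$ (Theorem 3).
- Solving the OCI problem globally does not remove the polynomial loss. For nondegenerate models, the loss affects the worst-case error of the estimator as well as its reported bound (Theorem 4).

### B. Notation

The standard basis of $\mathbb R^N$ is $u_1,\dots,u_N$, and $|\cdot|$ is the Euclidean norm. For $S\subseteq\{1,\dots,N\}$, $\mathbf 1_S$ is the indicator vector and $H_S$ is the matrix with columns $u_i$, $i\in S$. We write $D_t:=\operatorname{diag}(t)$ and denote the probability simplex in $\mathbb R^M$ by $\Delta^M$. Vector inequalities are entrywise, and $\succeq$ is the Loewner order.

The complement of a graph $G$ is $\bar G$. A set of vertices is *stable* if it contains no edge, and $\operatorname{mis}(G)$ counts the inclusion-maximal stable sets. A graph is *perfect* if every induced subgraph has equal chromatic and clique numbers.

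## II. Casting Problem

### A. Fusion on a Correlation Graph

A state $x\in\mathbb R^n$ is observed through $N$ scalar partial estimates $z=Hx+e$, where $e$ has zero mean. Each error has variance at most one. Errors that are not adjacent in a given graph $G$ are uncorrelated. Thus the covariance of $e$ lies in

$$\mathcal S_G:=\{\Sigma\succeq0:\ \Sigma_{ii}\le1,\ \ \Sigma_{ij}=0\text{ for distinct nonadjacent }i,j\}.$$

A gain $K$ and a bound $B$ are *consistent* if $KH=I$ and $B\succeq K\Sigma K^\top$ for all $\Sigma\in\mathcal S_G$.

The analogue of the simplex of CI weights is

$$\mathrm{TH}(G):=\{t\ge0:\ D_t^{1/2}\Sigma D_t^{1/2}\preceq I\ \ \forall\,\Sigma\in\mathcal S_G\}.\tag{1}$$

It suffices to test matrices with unit diagonal, which are the Gram matrices of the orthonormal representations of $G$. Hence (1) is the theta body of Grötschel, Lovász, and Schrijver. We use the following known facts [10], [11].

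- **(T1)** $\mathrm{TH}(G)\subseteq[0,1]^N$ is compact and convex. It contains $\mathbf 1_S$ for every stable $S$, and it contains $t'$ whenever $0\le t'\le t\in\mathrm{TH}(G)$.
- **(T2)** $t\in\mathrm{TH}(G)$ if and only if there are a unit vector $c$ and vectors $a_i$ with $c^\top a_i=|a_i|^2=t_i$ and $a_i^\top a_j=0$ on edges. Equivalently, some $Z\succeq tt^\top$ has diagonal $t$ and vanishes on edges.
- **(T3)** $\mathrm{TH}(\bar G)=\{s\ge0: s^\top t\le1\ \forall t\in\mathrm{TH}(G)\}$.
- **(T4)** $\mathrm{TH}(G)$ is a polytope if and only if $G$ is perfect. It is then the convex hull of the indicators of stable sets.

For $t\in\mathrm{TH}(G)$ with $H^\top D_tH\succ0$, define

$$B_t:=(H^\top D_tH)^{-1},\qquad K_t:=B_tH^\top D_t.\tag{2}$$

This pair is consistent because $D_t\Sigma D_t\preceq D_t$. The family (2) is CI when $G$ is complete, and it contains Kalman fusion when $G$ has no edges. By (T2), minimizing $\operatorname{tr}B_t$ is an SDP of polynomial size.

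The next result justifies using (2) as a benchmark. It is a direct application of Nesterov's theorem [12], along the lines of the outer approximation of sums of ellipsoids in [13].

**Proposition 1.** *For every consistent pair $(K,B)$, there is $t\in\mathrm{TH}(G)$ with $B_t\preceq\frac\pi2B$.*

*Proof.* See Appendix A. ∎

### B. OCI Models and Castings

An *OCI model* [6] consists of $R\succeq0$, a matrix $C\in\mathbb R^{N\times m}$, and $M$ bounds $(W_b,X_b)$ with $X_b\succ0$. They define

$$\mathcal P:=\{P\succ0:\ W_bPW_b^\top\preceq X_b,\ b=1,\dots,M\}.$$

The OCI problem minimizes an increasing criterion $J(B)$ subject to

$$KH=I,\qquad B\succeq K(R+CPC^\top)K^\top\quad\forall P\in\mathcal P.\tag{3}$$

Let $Y_b:=W_b^\top X_b^{-1}W_b$ and $Y_\omega:=\sum_b\omega_bY_b$. The *Kahan-family* problem studied in [6] also optimizes over $\omega\in\Delta^M$, under the tighter constraints

$$KH=I,\qquad B\succeq K(R+CPC^\top)K^\top\quad\forall P\succ0\text{ with }P^{-1}\succeq Y_\omega.\tag{4}$$

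We do not restrict $m$, the ranks of the matrices, or the effort spent in constructing the model.

**Definition 1.** A model is a *casting* of $G$ if, for all $y\in\mathbb R^N$,

$$\nu(y):=\sup_{P\in\mathcal P}y^\top(R+CPC^\top)y\ \ge\ \max_{\Sigma\in\mathcal S_G}y^\top\Sigma y.$$

A casting is *$\rho$-competitive* if, for every $H$ and every $t\in\mathrm{TH}(G)$ with $H^\top D_tH\succ0$, the matrix $\rho B_t$ satisfies (4) for some $K$ and $\omega$. It is *lossless* if it is $1$-competitive. The least number of bounds in a $\rho$-competitive casting is $M_\rho(G)$, with $M_\rho(G)=\infty$ if there is none.

The casting condition says exactly that every pair satisfying (3) is consistent. As in the CI and SCI castings of [6], one model serves all $H$ and $J$. Some such requirement is necessary, since otherwise one could first find the best $t$ and then encode it as a single bound.

Our constructions use the following lemma.

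**Lemma 1.** *Let $t^1,\dots,t^M\in\mathrm{TH}(G)$. The model $R=0$, $C=I$, $W_b=D_{t^b}^{1/2}$, $X_b=I$ is a casting of $G$. It is $\rho$-competitive if every $t\in\mathrm{TH}(G)$ satisfies $t\le\rho\sum_b\omega_bt^b$ for some $\omega\in\Delta^M$.*

*Proof.* See Appendix B. ∎

For the lower bounds, set $V:=[R^{1/2}\ \ C]$. For $w=(w',w'')\in\mathbb R^N\times\mathbb R^m$, define the seminorms

$$|w|_b^2:=|w'|^2+w''^\top Y_bw'',\qquad |w|_\omega^2:=\sum_b\omega_b|w|_b^2,\qquad \|w\|:=\max_b|w|_b.$$

The information that the weights $\omega$ assign to estimate $i$ is measured by

$$\psi_i(\omega):=\min\{|w|_\omega^2:\ Vw=u_i\}.$$

**Lemma 2.** *Every casting of $G$ has the following properties.*

*(i) $V$ is onto and $\psi(\omega)\in\mathrm{TH}(G)$ for all $\omega\in\Delta^M$. For every clique $Q$, there are vectors $w_i$, $i\in Q$, such that*

$$Vw_i=u_i,\qquad \sum_{i\in Q}|w_i|_b^2\le1\quad\text{for all }b.\tag{5}$$

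*(ii) If $(K,B,\omega)$ satisfies (4) with $H=H_S$, then $B\succ0$ and $(B^{-1})_{ii}\le\psi_i(\omega)$ for all $i\in S$.*

*(iii) If the casting is $\rho$-competitive, then for every $t\in\mathrm{TH}(G)$ there is $\omega$ with $\psi(\omega)\ge t/\rho$.*

*Proof.* See Appendix B. ∎

Inequality (5) drives all the lower bounds. Whatever the latent variables are, each bound has only one unit of information to divide among the members of a clique.

## III. Lossless Castings

Let $G^+$ be obtained from $G$ by attaching to each vertex $i$ a new vertex $i'$ adjacent only to $i$.

**Theorem 1.** *For every graph $G$:*

*(i) $M_1(G)\ge\operatorname{mis}(G)$, with equality if $G$ is perfect.*

*(ii) $M_1(G^+)$ is finite if and only if $G$ is perfect.*

*Moreover, the six-vertex graph formed by a five-cycle and one pendant vertex has no lossless casting.*

*Proof.* See Appendix C. ∎

The complete graph has $N$ maximal stable sets, so the CI casting of [6] has the fewest possible bounds. Adding isolated vertices, which gives the pattern of the error components in standard SCI, leaves this count unchanged. A second clique, however, multiplies the count by its size.

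Sparsity does not help. A path describes a platoon in which only neighbors may be correlated. Its number $m_N$ of maximal stable sets satisfies $m_N=m_{N-2}+m_{N-3}$, and so grows like $(1.324\ldots)^N$.

> On a perfect graph, no lossless OCI model has fewer bounds than the one that lists every maximal set of mutually uncorrelated estimates. Latent variables save nothing.

## IV. Approximate Castings

Let $G_{k,r}$ be the disjoint union of $k$ cliques $Q_1,\dots,Q_k$ of size $r\ge2$. Here (2) applies CI weights within each cluster and adds information across clusters. A *transversal* is a set $S$ containing one vertex from each cluster. For $H=H_S$, the weights $t=\mathbf 1_S$ give the consistent bound $B_t=I$.

Theorem 1 gives $M_1(G_{k,r})=r^k$. At the other extreme, Lemma 1 with $t^1=\mathbf 1/r$ gives $M_r(G_{k,r})=1$. The next theorem covers the range in between. For $1<\rho<r$, let

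$$\kappa(\rho,r):=\frac1\rho\ln\frac r\rho+\Big(1-\frac1\rho\Big)\ln\frac{1-1/\rho}{1-1/r}>0.$$

**Theorem 2.** *Let $1<\rho<r$ and $\kappa=\kappa(\rho,r)$.*

*(i) Consider a casting with $M$ bounds of any graph that contains $G_{k,r}$ as an induced subgraph. For all but a fraction at most $Me^{-k\kappa}$ of the transversals $S$, every $B$ satisfying (4) with $H=H_S$ obeys*

$$\tfrac1k\operatorname{tr}B\ \ge\ (\det B)^{1/k}\ >\ \rho.$$

*In particular, $M_\rho(G_{k,r})\ge e^{k\kappa}$.*

*(ii) The exponent is exact: for fixed $r$ and $\rho$,*

$$\lim_{k\to\infty}\tfrac1k\ln M_\rho(G_{k,r})=\kappa.$$

*Proof.* See Appendix D. ∎

For example, take 1000 estimates in 100 clusters of ten. The family (2) has 1000 weights. An OCI model that stays within a factor of two of it needs at least $(5/3)^{100}>10^{22}$ bounds.

**Remark 1.** By (i), a library of castings, one of which is selected after $H$ is known, still needs $e^{k\kappa}$ bounds in total. The obstruction also appears when $H=I$ is fixed and only the criterion varies. For the transversals in (i), the proof gives $\sum_{i\in S}\psi_i(\omega)<k/\rho$ for all $\omega$. Since $B_{ii}\ge1/(B^{-1})_{ii}$, Lemma 2(ii) then gives $\sum_{i\in S}B_{ii}>\rho k$. The infimum of this criterion over (2) is $k$.

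Clusters are nearly the worst case among all graphs.

**Theorem 3.** *Let $N\ge2$ and $N<M\le2^N$.*

*(i) Every graph on $N$ vertices has a $\rho$-competitive casting with at most $M$ bounds, where*

$$\rho=\min\Big\{\sqrt N,\ 6\sqrt{N\ln N/\ln M}\Big\}.$$

*(ii) Some disjoint union of cliques on $N$ vertices has no $\rho$-competitive casting with at most $M$ bounds for any $\rho\le\frac16\sqrt{N/\ln M}$.*

*Proof.* See Appendix E. ∎

> With $N+1$ bounds, a loss of $\sqrt N$ is always achievable. In the worst case, polynomially many bounds improve on this by at most a factor $O(\sqrt{\ln N})$, and a constant loss requires $2^{\Omega(N)}$ bounds.

## V. Globally Optimal Solutions

Theorems 1–3 concern the Kahan family. We now show that a polynomial loss remains for the exact problem (3).

Let $G=G_{k,r}$ and $n=1$, and write $H=h$ and $K=y^\top$. Consider the mutually dual norms

$$g(h):=\Big(\sum_{j=1}^k\max_{i\in Q_j}h_i^2\Big)^{1/2},\qquad g_*(y):=\Big(\sum_{j=1}^k\Big(\sum_{i\in Q_j}|y_i|\Big)^2\Big)^{1/2}.$$

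The true worst-case variance of a gain is $\max_{\Sigma\in\mathcal S_G}y^\top\Sigma y=g_*(y)^2$. Its minimum subject to $y^\top h=1$ is $\mathrm{opt}(h):=g(h)^{-2}$. We call a model *nondegenerate* if $0<\nu(y)<\infty$ for all $y\neq0$.

**Theorem 4.** *Let $L:=\ln(2M)$ and $k\ge rL$.*

*(i) For every casting of $G_{k,r}$ with $M$ bounds, there is a nonzero $h\in\{0,\pm1\}^N$ such that every $B$ satisfying (3) obeys*

$$B\ \ge\ \frac r{4L}\,\mathrm{opt}(h).$$

*(ii) For every nondegenerate model with $M$ bounds, whether or not it is a casting, there is $h\ne0$ such that every gain $y^\top$ minimizing $B$ subject to (3), or subject to (4), obeys*

$$\max_{\Sigma\in\mathcal S_G}y^\top\Sigma y\ \ge\ \frac r{144L}\,\mathrm{opt}(h).$$

*Proof.* See Appendix F. ∎

For $k=\lceil rL\rceil$, we have $N=kr\le2r^2L$, so both factors are of order $\sqrt N/L^{3/2}$. By Proposition 1 and Theorem 3(i), a model with $N+1$ bounds loses at most $\frac\pi2\sqrt N$ against the best linear fusion.

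> For models of polynomial size, the exponent $1/2$ of the worst-case loss cannot be improved by a richer family of ellipsoids or by an exact solver.

## VI. Conclusion

The OCI framework encodes one group of mutually correlated errors with one bound per estimate. For a model that is independent of the observation matrix, the sizes of uncorrelated groups multiply. We obtained the exact lossless size on perfect graphs, the exact exponential rate of approximate castings on clusters, and the worst-case loss up to logarithmic factors. These limits come from the representation, since the theta-body SDP treats the same problems in polynomial size.

We have not closed the logarithmic gaps in Theorems 3 and 4, nor decided whether the five-cycle itself has a lossless casting.

## Appendix

### A. Proof of Proposition 1

We first record a fact that is also needed later:

$$(v_1^2,\dots,v_N^2)\in\mathrm{TH}(\bar G)\ \Longrightarrow\ vv^\top\preceq\Sigma\text{ for some }\Sigma\in\mathcal S_G.\tag{6}$$

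Put $s_i=v_i^2$. By (T2) for $\bar G$, some $Z\succeq ss^\top$ has diagonal $s$ and vanishes on distinct nonadjacent pairs of $G$. Then $\Sigma=D_v^+ZD_v^+$ works, where $D_v^+$ is the pseudoinverse.

Let $(K,B)$ be consistent. Since $I\in\mathcal S_G$ and $KH=I$, we have $B\succeq KK^\top\succ0$. Set $A:=K^\top B^{-1}K$. It suffices to find $t\in\mathrm{TH}(G)$ with $A\preceq\frac\pi2D_t$, because then $B^{-1}=H^\top AH\preceq\frac\pi2H^\top D_tH$.

Suppose there is no such $t$. The symmetric matrices dominated by some $\frac\pi2D_t$ form a closed convex set. Separating $A$ from it gives a nonzero $U\succeq0$, with diagonal $s$, such that

$$\operatorname{tr}(AU)>\tfrac\pi2\max_{t\in\mathrm{TH}(G)}s^\top t.$$

Scale $U$ so that the maximum equals one. Then $s\in\mathrm{TH}(\bar G)$ by (T3).

Nesterov's theorem [12] states that, for $A,U\succeq0$, some $v$ with $v_i^2=U_{ii}$ satisfies $v^\top Av\ge\frac2\pi\operatorname{tr}(AU)$. For this vector, $v^\top Av>1$. But (6) and consistency give $Kvv^\top K^\top\preceq B$, that is, $v^\top Av\le1$. This is a contradiction. ∎

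### B. Proofs of Lemmas 1 and 2

For $P\succ0$, we have

$$P^{-1}\succeq Y_\omega\iff Y_\omega^{1/2}PY_\omega^{1/2}\preceq I.\tag{7}$$

*Proof of Lemma 1.* By (1), $(1-\eta)\Sigma+\eta I\in\mathcal P$ for all $\Sigma\in\mathcal S_G$ and $0<\eta<1$. Letting $\eta\to0$ shows that the model is a casting.

Suppose $t\le\rho\tau$, where $\tau=\sum_b\omega_bt^b$. Then $Y_\omega=D_\tau$. By (7), every $P$ in (4) satisfies $D_\tau PD_\tau\preceq D_\tau$. Hence $K_\tau PK_\tau^\top\preceq B_\tau\preceq\rho B_t$. ∎

The proof of Lemma 2 uses a geometric description of a model.

**Lemma 3.** *For every model, the set $\mathcal E:=\{Vw:\|w\|\le1\}$ is closed, convex, and symmetric, and $\nu(y)=\sup_{v\in\mathcal E}(y^\top v)^2$.*

*Proof.* The unit ball of a seminorm is the sum of a compact set and a subspace. So is its linear image, which is therefore closed. Convexity and symmetry are clear.

Put $q=C^\top y$ and $\gamma:=\sup\{q^\top p:\ p^\top Y_bp\le1\ \forall b\}$. The condition $p^\top Y_bp\le1$ is equivalent to $W_bpp^\top W_b^\top\preceq X_b$. If $p$ satisfies it for all $b$ and $0<\eta<1$, then $(1-\eta)pp^\top+\varepsilon I\in\mathcal P$ for small $\varepsilon>0$.

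Conversely, if $P\in\mathcal P$ and $q\ne0$, then $p=Pq/\sqrt{q^\top Pq}$ satisfies $pp^\top\preceq P$ and $(q^\top p)^2=q^\top Pq$. Hence $\sup_{P\in\mathcal P}q^\top Pq=\gamma^2$, and $\nu(y)=y^\top Ry+\gamma^2$.

If $\gamma=\infty$, both sides of the claimed identity are infinite. Otherwise,

$$\sup_{\|w\|\le1}y^\top Vw=\max_{\alpha^2+\beta^2\le1}\big(\alpha|R^{1/2}y|+\beta\gamma\big)=\sqrt{\nu(y)}.\qquad∎$$

*Proof of Lemma 2.* (i) Fix $s\in\mathrm{TH}(\bar G)$. For $\xi\in\{\pm1\}^N$, let $v(\xi):=\sum_i\xi_i\sqrt{s_i}\,u_i$. By (6) and the casting condition, $(y^\top v(\xi))^2\le\nu(y)$ for all $y$. Lemma 3 and separation give $v(\xi)\in\mathcal E$. Choose $w(\xi)$ with $Vw(\xi)=v(\xi)$ and $\|w(\xi)\|\le1$.

This choice need not be linear in $\xi$. We keep its linear part, which is the Rademacher projection of Banach space theory [14]. For uniformly random $\xi$ and each $i$ with $s_i>0$, set

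$$w_i:=s_i^{-1/2}\,\mathbb E[\xi_iw(\xi)].$$

Then $Vw_i=u_i$. The functions $\xi_i$ are orthonormal and each $|\cdot|_b$ is a Euclidean seminorm, so Bessel's inequality gives

$$\sum_{i:s_i>0}s_i|w_i|_b^2\le\mathbb E|w(\xi)|_b^2\le1\quad\text{for all }b.\tag{8}$$

A clique $Q$ of $G$ is stable in $\bar G$, so $s=\mathbf 1_Q$ gives (5). Taking singletons shows that $V$ is onto. Averaging (8) with weights $\omega_b$ gives $s^\top\psi(\omega)\le1$. Since $s$ was arbitrary, (T3) applied to $\bar G$ gives $\psi(\omega)\in\mathrm{TH}(G)$.

(ii) By (7), the constraints (4) are the constraints (3) of a model with the single bound $(Y_\omega^{1/2},I)$. The seminorm of that model is $|\cdot|_\omega$. Lemma 3 and homogeneity give

$$(a^\top KVw)^2\le|w|_\omega^2\,a^\top Ba\quad\text{for all }a,w.$$

If $Vw=H_Sx$, then $KVw=x$, so $xx^\top\preceq|w|_\omega^2B$. Such a $w$ exists for every $x$. Hence $B\succ0$ and $x^\top B^{-1}x\le|w|_\omega^2$. Take $x$ with $H_Sx=u_i$ and minimize over $w$.

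(iii) The case $t=0$ is trivial. Otherwise, apply (ii) with $S$ the support of $t$ and $B=\rho B_t$, for which $(B^{-1})_{ii}=t_i/\rho$. ∎

### C. Proof of Theorem 1

*Part (i).* Consider a lossless casting. By Lemma 2(iii), every maximal stable set $S$ has weights $\omega^S$ with $\psi_i(\omega^S)\ge1$ for all $i\in S$. We show that these weight vectors have disjoint supports, which gives $M\ge\operatorname{mis}(G)$.

Let $S\ne S'$ be maximal stable sets, and choose $i\in S\setminus S'$. By maximality of $S'$, the vertex $i$ has a neighbor $j\in S'$. Applying (5) to $\{i,j\}$ gives $w_i,w_j$ with

$$|w_i|_b^2+|w_j|_b^2\le1\quad\text{for all }b.$$

Since $\sum_b\omega_b^S|w_i|_b^2\ge\psi_i(\omega^S)\ge1$, we have $|w_i|_b=1$ whenever $\omega_b^S>0$. Likewise, $|w_j|_b=1$ whenever $\omega_b^{S'}>0$. No $b$ can satisfy both.

If $G$ is perfect, (T4) and Lemma 1 show that the indicators of the maximal stable sets give a lossless casting.

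The remaining statements follow from the next lemma.

**Lemma 4.** *Suppose that $G$ has a lossless casting and that the cliques $Q_1,\dots,Q_k$ partition its vertices. Then*

$$F:=\Big\{t\in\mathrm{TH}(G):\ \sum_{i\in Q_j}t_i=1,\ j=1,\dots,k\Big\}$$

*is a polytope, possibly empty.*

*Proof.* Apply (5) to each $Q_j$ to obtain one vector $w_i$ per vertex. For all $\omega$ and $j$,

$$\sum_{i\in Q_j}\psi_i(\omega)\le\sum_{i\in Q_j}|w_i|_\omega^2\le1.\tag{9}$$

Let $\Omega\subseteq\Delta^M$ be the set on which all these inequalities are equalities. Equality on the right is a linear condition on $\omega$. Equality on the left means that each $w_i$ minimizes $|\cdot|_\omega^2$ on $w_i+\ker V$. By convexity, this holds if and only if

$$\sum_b\omega_b\operatorname{diag}(I,Y_b)\,w_i\ \perp\ \ker V,$$

which is also linear in $\omega$. Thus $\Omega$ is a polytope, and $\psi_i(\omega)=|w_i|_\omega^2$ is linear on it.

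Lemma 2(i) gives $\psi(\Omega)\subseteq F$. Conversely, for $t\in F$, Lemma 2(iii) gives $\omega$ with $\psi(\omega)\ge t$. Then (9) forces $\omega\in\Omega$ and $\psi(\omega)=t$. Hence $F=\psi(\Omega)$ is a polytope. ∎

*Part (ii).* Vectors as in (T2) extend to a pendant vertex $i'$ through $a_{i'}:=c-a_i$, which has squared length $1-t_i$. They also restrict to any induced subgraph. Hence, for the partition of $G^+$ into the edges $\{i,i'\}$,

$$F=\{(t,\mathbf 1-t):t\in\mathrm{TH}(G)\}.$$

If $M_1(G^+)<\infty$, then $G$ is perfect by Lemma 4 and (T4). Conversely, adding pendant vertices preserves perfection, so (i) applies to $G^+$ when $G$ is perfect.

*The six-vertex graph.* Number the cycle $1,\dots,5$, attach vertex $6$ to vertex $5$, and use the partition $\{1,2\},\{3,4\},\{5,6\}$. As above, $F$ is affinely equivalent to the set of points in the theta body of the five-cycle with $t_1+t_2=t_3+t_4=1$.

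In (T2), these equalities mean $a_1+a_2=c=a_3+a_4$. Put $d:=c-a_2-a_3$. The vectors $a_2,a_3,d$ are mutually orthogonal, with squared lengths $t_2$, $t_3$, and $1-t_2-t_3$. Moreover, $a_1=a_3+d$ and $a_4=a_2+d$. Every $t_2,t_3>0$ with $t_2+t_3<1$ is realized in this way.

The vector $a_5$ must be orthogonal to $a_1$ and $a_4$. The largest feasible $t_5$ is therefore the squared distance from $c$ to their span, namely

$$\min_{\alpha,\beta}\big[t_2(1-\beta)^2+t_3(1-\alpha)^2+(1-t_2-t_3)(1-\alpha-\beta)^2\big]=\Big(\frac1{t_2}+\frac1{t_3}+\frac1{1-t_2-t_3}\Big)^{-1}.$$

This function is not piecewise affine. Hence $F$ is not a polytope, and Lemma 4 excludes a lossless casting. ∎

### D. Proof of Theorem 2

*Part (i).* Apply (5) to each cluster, and choose a transversal $S$ uniformly at random. For fixed $b$, the sum $\sum_{i\in S}|w_i|_b^2$ has $k$ independent terms in $[0,1]$, each with mean at most $1/r$. The Chernoff–Hoeffding argument gives

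$$\Pr\Big[\sum_{i\in S}|w_i|_b^2\ge\frac k\rho\Big]\le\inf_{\lambda>0}e^{-\lambda k/\rho}\Big(1+\frac{e^\lambda-1}r\Big)^k=e^{-k\kappa}.$$

By a union bound, with probability at least $1-Me^{-k\kappa}$ this event occurs for no $b$. For such $S$ and any $(K,B,\omega)$ satisfying (4), Lemma 2(ii) yields

$$\operatorname{tr}B^{-1}\le\sum_{i\in S}\psi_i(\omega)\le\sum_b\omega_b\sum_{i\in S}|w_i|_b^2<\frac k\rho.$$

The harmonic mean of the eigenvalues of $B$ thus exceeds $\rho$, and so do their geometric and arithmetic means. If $M<e^{k\kappa}$, such an $S$ exists. Then $\rho B_{\mathbf 1_S}=\rho I$ is infeasible, and the casting is not $\rho$-competitive.

*Part (ii).* We use a random covering code, with the additional requirement that every coordinate be covered evenly. Fix $\theta\in(1/\rho,1)$ and $\varepsilon\in(0,1)$ with $\theta\frac{1-\varepsilon}{1+\varepsilon}\ge\frac1\rho$. Set

$$a:=\lceil\theta k\rceil,\qquad q:=\binom ka r^{-a}(1-1/r)^{k-a},\qquad M:=\lceil k^2/q\rceil.$$

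Draw independent uniform transversals $S_1,\dots,S_M$. For a fixed transversal $S$, let $n_S$ count the $S_b$ that share exactly $a$ vertices with $S$. For $i\in S$, let $n_{S,i}$ count those among them that contain $i$. These counts are binomial, with means $Mq$ and $Mqa/k$, both at least $\theta k^2$.

By the multiplicative Chernoff bounds, each of the inequalities

$$n_S\le(1+\varepsilon)Mq,\qquad n_{S,i}\ge(1-\varepsilon)Mqa/k$$

fails with probability at most $e^{-\varepsilon^2\theta k^2/3}$. There are $(k+1)r^k$ such inequalities, so for large $k$ some outcome satisfies all of them.

For this outcome and any $S$, take $\omega$ uniform on the indices counted by $n_S$. Then $\sum_b\omega_b\mathbf 1_{S_b}\ge\mathbf 1_S/\rho$. By (T4), every point of $\mathrm{TH}(G_{k,r})$ is dominated by a convex combination of indicators of transversals. Lemma 1 therefore gives $M_\rho(G_{k,r})\le M$.

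Stirling's formula gives $\frac1k\ln M\to\kappa(1/\theta,r)$. Let $\theta\downarrow1/\rho$ and combine with (i). ∎

### E. Proof of Theorem 3

*Part (i).* We use a maximum-volume argument, in the spirit of [15]. Let $\hat t$ maximize $\sum_i\ln t_i$ over $\mathrm{TH}(G)$. It is positive because $\mathbf 1/N\in\mathrm{TH}(G)$. First-order optimality gives

$$\sum_it_i/\hat t_i\le N\quad\text{for all }t\in\mathrm{TH}(G).\tag{10}$$

Taking $t=u_i$ shows that $\hat t_i\ge1/N$. By Lemma 1, it suffices to dominate every $t\in\mathrm{TH}(G)$ by a nonnegative combination, of total weight at most $\rho$, of at most $M$ fixed points of $\mathrm{TH}(G)$.

First use the $N+1$ points $\hat t,u_1,\dots,u_N$. For $\lambda>0$, the arithmetic–geometric mean inequality and $t_i\le1$ give

$$t_i\le\lambda\hat t_i+\frac{t_i^2}{4\lambda\hat t_i}\le\lambda\hat t_i+\frac{t_i}{4\lambda\hat t_i}.$$

By (10), the total weight is at most $\lambda+N/(4\lambda)$, which equals $\sqrt N$ for $\lambda=\sqrt N/2$. If $M\le N^2$, this is the smaller term in the statement and we are done.

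Otherwise, let $\ell\ge1$ be the largest integer with $N^{2\ell}<M$. Then $\ell\le N$ and $M\le N^{4\ell}$. Use $\hat t$ together with all nonzero points of $\mathrm{TH}(G)\cap\frac1N\mathbb Z^N$ that have at most $\ell$ nonzero entries. There are at most $1+N^{2\ell}\le M$ points in total.

Given $t$, set $\lambda:=\sqrt{N/\ell}\ge1$ and $\mathcal I:=\{i:t_i>\lambda\hat t_i\}$. By (10), $\mathcal I$ has at most $N/\lambda=\lambda\ell$ elements. Let $\bar t_i:=\lfloor Nt_i\rfloor/N$ on $\mathcal I$ and $\bar t_i:=0$ elsewhere. Since $\lambda\hat t_i\ge1/N$, we have $t\le\lambda\hat t+\bar t$.

By (T1), splitting $\mathcal I$ into groups of size at most $\ell$ expresses $\bar t$ as a sum of at most $\lceil\lambda\rceil$ of the chosen points. The total weight is at most

$$2\lambda+1\le3\sqrt{N/\ell}\le6\sqrt{N\ln N/\ln M}.$$

The better of the two constructions proves (i).

*Part (ii).* Let $r:=\lfloor\sqrt{N/(2\ln M)}\rfloor$. If $r\le3$, then $\frac16\sqrt{N/\ln M}<1$. No casting is $\rho$-competitive with $\rho<1$, since Lemma 2 with $t=u_1$ would give $1/\rho\le\psi_1(\omega)\le1$.

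If $r\ge4$, let $k:=\lfloor N/r\rfloor\ge N/(2r)\ge r\ln M$, and add isolated vertices to $G_{k,r}$ until it has $N$ vertices. The inequality $\alpha\ln(\alpha/\beta)\ge\alpha-\beta$ gives

$$\kappa(r/3,r)\ge(3\ln3-2)/r>1/r.$$

Hence $M<e^{k\kappa(r/3,r)}$, and Theorem 2(i) excludes every $\rho\le r/3$. Finally,

$$\frac r3\ge\frac4{15}\sqrt{\frac N{2\ln M}}>\frac16\sqrt{\frac N{\ln M}}.\qquad∎$$

### F. Proof of Theorem 4

*Part (i).* Apply (5) to each cluster. Choose independent uniform vertices $i_j\in Q_j$ and signs $\xi_j$, and set

$$w:=\sum_{j=1}^k\xi_jw_{i_j},\qquad h:=Vw=\sum_{j=1}^k\xi_ju_{i_j}.$$

Then $g(h)^2=k$. We bound $\|w\|$ by the hyperbolic cosine method used in [16].

Let $\lambda:=\sqrt{rL/k}\le1$. The function $\sigma\mapsto\cosh(\lambda\sqrt\sigma)$ is convex on $[0,\infty)$. For Euclidean vectors $p,d$ of given lengths, the average of $\cosh(\lambda|p\pm d|)$ over the two signs is therefore largest when they are collinear. This gives

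$$\tfrac12\big[\cosh(\lambda|p+d|)+\cosh(\lambda|p-d|)\big]\le\cosh(\lambda|p|)\cosh(\lambda|d|).$$

For $|d|\le1$, the same convexity gives

$$\cosh(\lambda|d|)\le1+(\cosh\lambda-1)|d|^2\le1+\lambda^2|d|^2.$$

By (5), $|w_{i_j}|_b\le1$ and $\mathbb E|w_{i_j}|_b^2\le1/r$. Adding the terms of $w$ one at a time, we obtain

$$\mathbb E\cosh(\lambda|w|_b)\le(1+\lambda^2/r)^k\le e^L\quad\text{for all }b.$$

Summing over $b$ shows that some outcome satisfies $e^{\lambda\|w\|}\le2Me^L=e^{2L}$. For this outcome,

$$\|w\|^2\le4kL/r.\tag{11}$$

If $(y^\top,B)$ satisfies (3) for this $h$, Lemma 3 gives $1=(y^\top Vw)^2\le B\|w\|^2$. Hence $B\ge r/(4kL)=\frac r{4L}\,\mathrm{opt}(h)$.

*Part (ii).* By nondegeneracy and Lemma 3, $f_*:=\sqrt\nu$ is a norm, and its dual norm is

$$f(v)=\min\{\|w\|:Vw=v\}.$$

The optimal gains for (3) are exactly those with $y^\top h=1$ and $f_*(y)=1/f(h)$.

We first check that the optimal gains for (4) are among them. Let $f_\omega(v):=\min\{|w|_\omega:Vw=v\}$. The minimax theorem, applied to $|w|_\omega^2$, gives $\omega$ with $f_\omega(h)=f(h)$. A supporting functional of the seminorm $f_\omega$ at $h$ gives $y$ with $y^\top h=1$ and $|y^\top v|\le f_\omega(v)/f(h)$ for all $v$. By (7) and Lemma 3, this gain satisfies (4) with $B=f(h)^{-2}$. Since (4) implies (3), the two problems have the same optimal value, which proves the claim.

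Replacing $(R,C)$ by $(\alpha^2R,\alpha C)$, with $\alpha>0$, rescales $f$ and leaves the optimal gains unchanged. We may thus assume that $\max_{v\ne0}f(v)/g(v)=1$. Then $f\le g$, so $f_*\ge g_*$ and the model is a casting.

By (11) and this normalization, there are $h_0,h_1$ with

$$g(h_0)=1,\qquad f(h_0)\le\delta:=2\sqrt{L/r},\qquad f(h_1)=g(h_1)=1.$$

Set $h:=h_0+3\delta h_1$. By convexity of $g$, the sign of $h_1$ can be chosen so that $g(h)\ge1$. Thus $h\neq0$ and $\mathrm{opt}(h)\le1$. The triangle inequality gives $f(h)\ge2\delta$.

Every optimal gain for this $h$ satisfies $|y^\top h_0|\le f(h_0)/f(h)\le\frac12$. Since $y^\top h=1$, it follows that $y^\top h_1\ge1/(6\delta)$. Therefore

$$\max_{\Sigma\in\mathcal S_G}y^\top\Sigma y=g_*(y)^2\ge(y^\top h_1)^2\ge\frac1{36\delta^2}\ge\frac r{144L}\,\mathrm{opt}(h).\qquad∎$$
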